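\documentclass[journal,draftcls,onecolumn,12pt,twoside]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\allowdisplaybreaks

\begin{document}

\title{The Rate Memory Tradeoff Near Cache Size $1/K$ for More Than $4N^2$ Users: Nearly Matching Bounds from Regenerating Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $(N,K)$ cache network of Maddah-Ali and Niesen with $N\le K$, the optimal rate $R^*(M)$ equals the cut set bound $N-NM$ for $M\le\frac1K$. Kumar, Rai and Jacob found the next segment of the tradeoff when $K\le 2N-1$. For larger $K$ they gave a lower bound that no known scheme meets. In this paper we study networks with many users. For $N\ge3$, $K>4N^2$ and $\frac1K<M\le\frac{2N+2}{K(2N+1)}$, we show that
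\[
R^*(M)=N-NM+\frac{KM-1}{c},\qquad c=\frac{K(K+1)}{2N}+\Theta\Big(\frac{K^2}{N^4}\Big),
\]
with absolute implied constants and no restriction on the schemes. This fixes the distance to the cut set bound within a factor $1+11/N^3$, where the earlier closed form bounds leave a factor of order $N^2$. The constant in the second term remains open. Our schemes come from an equivalence, valid for all $2\le N\le K$ and demands in which every file is requested: the best slope of linear schemes to the right of $M=\frac1K$ is determined exactly by a repair problem for distributed storage codes.
\end{abstract}

\section{Introduction}

A network that delivers content can lighten its busiest hours by storing data near its users in advance. The caches are filled in a placement phase, before any request is known, and the requests are served by a broadcast in a delivery phase. Maddah-Ali and Niesen \cite{mn} showed that coding can make this broadcast much shorter. In their $(N,K)$ cache network a server holds $N$ independent and uniform files $W_1,\dots,W_N$ of equal size, and reaches $K$ users over a shared error free link. All sizes and entropies are measured in files. User $k$ stores a function $Z_k$ of the files, of size at most $M$. For a demand $\bd=(d_1,\dots,d_K)$ the server broadcasts a function $X_{\bd}$ of the files, of size at most $R$, and user $k$ must recover $W_{d_k}$. Thus
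\begin{align}
H(Z_k)\le M,\qquad H(X_{\bd})&\le R,\label{eq:size}\\
H(W_{d_k}\mid Z_k,X_{\bd})&=0.\label{eq:dec}
\end{align}
We call $G_n=\{k:d_k=n\}$ the \emph{group} of file $n$. Following \cite{krj}, we take $N\le K$ and consider the set $\bD$ of demands in which no group is empty. The infimum of the rates achievable on $\bD$ with cache size $M$ is denoted by $R^*(M)$. The cut set bound \cite{mn} says that the \emph{gap}
\begin{equation}
\Gamma=R-(N-NM)
\end{equation}
of a scheme is nonnegative. A demand outside $\bD$ can be served by sending $N-1$ files. So when $NM\le1$, as in our main theorem, $R^*(M)$ is also the optimal worst case rate over all demands.

The optimal rate is known for uncoded placement \cite{yma1}, and within a factor $2.00884$ in general \cite{yma2}. For small caches the placement has to be coded. Chen et al.\ \cite{cfl} achieved $\Gamma=0$ for $M\le\frac1K$. To describe how the tradeoff leaves the cut set bound, we write
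\begin{equation}\label{eq:c}
R^*(M)=N-NM+\frac{KM-1}{c(M)},\qquad M>\frac1K .
\end{equation}
A scheme bounds $c$ from below, and a lower bound on the rate bounds $c$ from above. Schemes for this range were given by G\'omez-Vilardeb\'o \cite{gv} and by Tian and Chen \cite{tc}. Zhang and Tian \cite{zt} extended the latter to a family described by a linear program. Lower bounds were given in \cite{gr,stc,yma2} and, for small networks, by Tian \cite{tian}. Kumar, Rai and Jacob \cite{krj} proved that the scheme of \cite{gv} is optimal for $K\le2N-1$ and $\frac1K\le M\le\frac{N}{K(N-1)}$. For $K\ge2N$ they proved $c\le K(K+3-2N)/2$ and left the matching scheme open. For large $K$ this bound is about $N(N-1)$ times the value achieved in \cite{tc}. TABLE~\ref{tab:prev} collects these results.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Work & Result & Condition\\
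\hline
G\'omez-Vilardeb\'o \cite{gv} & $c\ge K$ & $N\le K$\\
\hline
Tian and Chen \cite{tc} & $c\ge\frac{K(K+2N-3)}{2N(N-1)}$ & $N\le K$\\
\hline
Kumar et al.\ \cite{krj} & $c=K$ & $N\le K\le2N-1$\\
\hline
Kumar et al.\ \cite{krj} & $c\le\frac{K(K+3-2N)}{2}$ & $K\ge2N$\\
\hline
This paper & $c=\frac{K(K+1)}{2N}+\Theta\big(\frac{K^2}{N^4}\big)$ & $N\ge3$, $K>4N^2$\\
\hline
\end{tabular}
\caption{The quantity $c(M)$ of \eqref{eq:c} for $\frac1K<M\le\frac{2N+2}{K(2N+1)}$}
\label{tab:prev}
\end{table}

We make three contributions.
\begin{itemize}
\item For $N\ge3$ and $K\ge N^2$, we prove $c\le\frac{K(K+1)}{2N}+\big(\frac{K}{N(N-1)}+3\big)^2$ for all schemes (Theorem~\ref{thm:conv}).
\item For $2\le N\le K$, we show that the supremum of $(KM-1)/\Gamma$ over linear schemes equals the supremum of the ratio of dimension to repair cost over linear storage codes (Theorem~\ref{thm:equiv}).
\item For $N\ge2$ and $K>4N^2$, we construct schemes that exceed $\frac{K(K+1)}{2N}$ by a term of order $K^2/N^4$, on the interval of TABLE~\ref{tab:prev} (Theorem~\ref{thm:ach}). So the second term in our lower bound cannot be removed, and its order is correct (Theorem~\ref{thm:main}).
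\end{itemize}

Several ingredients come from earlier work. Conditioning on $N-1$ files and then exposing the caches one at a time is the method of \cite{krj}. Treating unrequested files in a cache as interference is due to \cite{tc}, and we align this interference in the sense of \cite{cj}. Our repair problem is a variant of the one for regenerating codes \cite{dimakis}. We solve it with repair by transfer \cite{shah}, product-matrix codes \cite{rsk} and local parities \cite{gopalan}. Linear exact repair was studied through the dual code in \cite{pk}, and a duality between index coding and locally recoverable storage appears in \cite{mazumdar,sd}. Cheng et al.\ \cite{cheng} found a different link, between linear caching schemes and minimum storage regenerating codes.

We write $[L]=\{1,\dots,L\}$ and $Z_S=(Z_j)_{j\in S}$. The symbol $W_{-n}$ denotes all files other than $W_n$.

\section{Example networks}

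Two networks with three files show the ideas behind the two bounds. Each example borrows a general tool that is proved later.

\subsection{The $(3,9)$ cache network}

Section~\ref{sec:conv} attaches numbers $E_1,\dots,E_K$ to a scheme, with $\sum_tE_t\ge KM-1$. It also shows that each demand has nonnegative weights with $\mu+\delta_1+\delta_2+\delta_3\le\Gamma$ and the following property. If we select $t_n$ users from each group $G_n$, and some $t_n$ equals $1$, then
\[
E_{t_1+t_2+t_3}\le\mu+t_1\delta_1+t_2\delta_2+t_3\delta_3 .
\]
The weights are unknown and depend on the demand. We therefore let each demand bound several $E_t$, in such a way that its groups are used about equally often.

\begin{lemma}
Every achievable pair $(M,R)$ of the $(3,9)$ cache network satisfies $75M+31R\ge91$.
\end{lemma}
\begin{proof}
We use three demands, each with its own weights. They give
\begin{align*}
E_1+E_2+E_9&\overset{(a)}{\le}3\mu+3\delta_1+\tfrac92(\delta_2+\delta_3)\le\tfrac92\Gamma,\\
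E_3+E_4+E_5+E_8&\overset{(b)}{\le}4\mu+\tfrac{20}3(\delta_1+\delta_2+\delta_3)\le\tfrac{20}3\Gamma,\\
E_6+E_7&\overset{(c)}{\le}2\mu+\tfrac{13}3(\delta_1+\delta_2+\delta_3)\le\tfrac{13}3\Gamma,
\end{align*}
where selections of equal size are averaged, and

\begin{tabular}{cl}
$(a)$& uses group sizes $(1,4,4)$ and selections $(1,0,0)$, $(1,1,0)$, $(1,0,1)$, $(1,4,4)$,\\
$(b)$& uses group sizes $(2,3,4)$ and selections $(2,1,0)$, $(2,0,1)$, $(1,1,1)$,\\
& $(2,1,1)$, $(2,2,1)$, $(1,3,4)$,\\
$(c)$& uses group sizes $(3,3,3)$ and the cyclic shifts of $(1,2,3)$ and $(1,3,3)$.
\end{tabular}

\noindent Adding the three lines gives $9M-1\le\frac{31}2(R+3M-3)$.
\end{proof}

So $c\le15.5$ for this network, against $c\le27$ in \cite{krj}. The schemes of \cite{gv,tc} give $c\ge9$, and Remark~\ref{rem:simple} below gives $c\ge15$. The only demand whose groups were not used equally is the one with a group of size one. The next example shows that, with more users, a scheme can profit from such demands.

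\subsection{The $(3,36)$ cache network}

Section~\ref{sec:ach} turns the following storage problem into a caching scheme. Data is stored on $36$ nodes. For each partition of the nodes into three groups we choose $\delta_1+\delta_2+\delta_3=3$. The content of every node $k$ must then be computable from the full contents of the other nodes of its group, together with $\delta_{d_j}$ symbols from each remaining node $j$, including $k$ itself. If $B$ symbols can be stored in this way, then $c\ge B/3$ near $M=\frac1{36}$. Fractions of a symbol are realised by taking many copies of a code.

A first solution stores row $k$ of a symmetric matrix $Y$ on node $k$. To repair node $k$, each node $j$ supplies $Y_{jk}$. Here $\delta_n=1$ and $B=666$, so $c\ge222=\frac{K(K+1)}{2N}$.

To do better, split the rows at random into six blocks of six, and require the entries of each block to sum to zero. This loses at most $6$ symbols. In return, any one chosen node $i$ need not supply $Y_{ik}$. Indeed, the five other nodes in the block of $k$ can supply their row sums, which reveal the sum of row $k$ and hence the missing entry. This costs each node $\frac5{35}=\frac17$ symbols on average.

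Next, add $\frac4{21}$ of a copy of the code $Y'_{jk}=v_j+v_k$, over a field of odd characteristic. This code has dimension $36$, and any one of its rows determines all the others. Its repair therefore costs nothing unless $k$ is alone in its group, and then it costs $\frac4{21}$ per node.

If no group has size one, we take $\delta_n=1$ as before. Otherwise we let $\{i\}$ be such a group. Since $\frac17+\frac4{21}=\frac13$, it suffices to give $\frac13$ to this group and $\frac43$ to the other two. Now $B\ge660+\frac4{21}\cdot36$, so $c\ge222+\frac27$.

\section{New lower bound}\label{sec:conv}

By sharing memory among all relabellings of the users and of the files, a scheme can be replaced by one with the same $(M,R)$ whose joint entropies are invariant under these relabellings \cite[Proposition~3.1]{tian}. We assume that this has been done. Then
\begin{equation}
E_t=M-H(Z_k\mid Z_S,W_{-n}),\qquad |S|=t-1,\quad k\notin S,
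\end{equation}
depends only on $t\in[K]$. The caches are functions of the files, so the chain rule gives
\begin{equation}\label{eq:chain}
\sum_{t=1}^KE_t=KM-H(Z_{[K]}\mid W_{-N})\ge KM-1 .
\end{equation}
For a demand $\bd\in\bD$ with broadcast $X=X_{\bd}$, define the weights
\begin{equation}\label{eq:weights}
\delta_n=M-H(W_n\mid X),\qquad \mu=\sum_{n=1}^NH(W_n\mid X)-H(W_1,\dots,W_N\mid X).
\end{equation}
They are nonnegative: $\delta_n\ge0$ by \eqref{eq:size} and \eqref{eq:dec} for a user in $G_n$, and $\mu\ge0$ by subadditivity. Since $H(W_1,\dots,W_N\mid X)\ge N-R$, we also have
\begin{equation}\label{eq:budget}
\mu+\sum_{n=1}^N\delta_n\le\Gamma .
\end{equation}

\begin{lemma}\label{lem:key}
Let $\bd\in\bD$, and let $T$ be a set of $t$ users that contains exactly one user of some group. Then
\[
E_t\le\mu+\sum_{j\in T}\delta_{d_j}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:size} and \eqref{eq:dec}, every user $j$ satisfies
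\begin{equation}\label{eq:resid}
H(Z_j\mid W_{d_j},X)=H(Z_j\mid X)-H(W_{d_j}\mid X)\le\delta_{d_j}.
\end{equation}
Let $T\cap G_n=\{k\}$ and $S=T\setminus\{k\}$. Then
\begin{align*}
M-E_t&\ge H(Z_k\mid Z_S,W_{-n},X)\\
&\overset{(a)}{\ge}H(W_n\mid Z_S,W_{-n},X)\\
&\ge H(W_n\mid W_{-n},X)-\sum_{j\in S}H(Z_j\mid W_{-n},X)\\
&\overset{(b)}{\ge}H(W_n\mid W_{-n},X)-\sum_{j\in S}\delta_{d_j}\\
&\overset{(c)}{\ge}M-\delta_n-\mu-\sum_{j\in S}\delta_{d_j},
\end{align*}
where

\begin{tabular}{cl}
$(a)$& uses \eqref{eq:dec} for user $k$,\\
$(b)$& uses \eqref{eq:resid} and the fact that $d_j\ne n$ for $j\in S$,\\
$(c)$& uses \eqref{eq:weights} and $H(W_{-n}\mid X)\le\sum_{m\ne n}H(W_m\mid X)$.
\end{tabular}

\end{proof}

In the rest of this section $N\ge3$ and $K\ge N^2$. Put
\[
u=\Gamma/N,\qquad q=\lfloor K/N\rfloor\ge N .
\]
We compare $E_t$ with $tu$. A demand with nearly equal groups handles all but the last $q$ values of $t$.

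\begin{lemma}\label{lem:bal}
There is a number $\mu_0\ge0$ such that $E_t\le tu-\frac{t-N}{N}\mu_0$ for $1\le t\le K-q$.
\end{lemma}
\begin{proof}
Write $K=Nq+e_0$. Take a demand with $e_0$ groups of size $q+1$ and $N-e_0$ groups of size $q$. Let $\mu_0$ be its weight $\mu$, and let $\Sigma=\sum_n\delta_n$. By \eqref{eq:budget} it suffices to show that $E_t\le\mu_0+t\Sigma/N$.

If $t\le(N-1)q+1$, choose integers $t_1=1$ and $0\le t_2,\dots,t_N\le q$ with sum $t$. Select $t_n$ users from $G_n$, apply Lemma~\ref{lem:key}, and average over the $N$ cyclic shifts of $(t_1,\dots,t_N)$.

Otherwise $t=(N-1)q+1+e$ with $1\le e\le e_0-1$. Select one user from a group of largest weight $\delta_{\max}$, and $q$ users from every other group. At least $e_0-1$ of these other groups have a spare user, so we can select $e$ more users from them. Lemma~\ref{lem:key} gives
\[
E_t\le\mu_0+q\Sigma-(q-1-e)\delta_{\max}\le\mu_0+\frac tN\Sigma,
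\]
because $q-1-e\ge0$ and $\delta_{\max}\ge\Sigma/N$.
\end{proof}

The last $q$ values of $t$ need demands with a small group. For these $E_t$ may exceed $tu$, but any excess forces a saving at smaller indices.

\begin{lemma}\label{lem:small}
For each $a\in[q]$ there is a number $v_a\in[0,u]$ such that
\begin{align}
E_{K-a+1}&\le(K-a+1)u+\frac{K+N(N-3)}{N-1}\,v_a,\label{eq:top}\\
E_t&\le tu-\frac{Na-t}{N-1}\,v_a\qquad\text{for }a+N-1\le t\le(N-1)a+1.\label{eq:low}
\end{align}
\end{lemma}
\begin{proof}
Let $b=\frac{K-a}{N-1}$, so that $b\ge a$. Take a demand in which $|G_1|=a$ and every other group has size $\lfloor b\rfloor$ or $\lceil b\rceil$. All groups have at least $a$ users. Let $\delta_{\min}=\min_n\delta_n$ and $v_a=u-\delta_{\min}$. By \eqref{eq:budget}, $0\le v_a\le u$ and
\begin{equation}\label{eq:spread}
\mu+\sum_n(\delta_n-\delta_{\min})\le Nv_a .
\end{equation}

For $t=K-a+1$, select one user of $G_1$ and all users outside $G_1$. Lemma~\ref{lem:key} and \eqref{eq:spread} give
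\[
E_t\le t\delta_{\min}+\lceil b\rceil Nv_a=tu+(N\lceil b\rceil-t)v_a .
\]
Since $\lceil b\rceil\le\frac{K-a+N-2}{N-1}$, we have $N\lceil b\rceil-t\le\frac{K-a+1+N(N-3)}{N-1}$. This proves \eqref{eq:top}.

For $t$ as in \eqref{eq:low}, select $a$ users from a group of weight $\delta_{\min}$. From the other groups select $t_1=1$ and $t_2,\dots,t_{N-1}\le a$ users, with sum $t-a$. Averaging Lemma~\ref{lem:key} over the cyclic shifts of $(t_1,\dots,t_{N-1})$ gives
\[
E_t\le t\delta_{\min}+\mu+\frac{t-a}{N-1}\sum_n(\delta_n-\delta_{\min})\le t(u-v_a)+\frac{t-a}{N-1}Nv_a,
\]
where the last step uses \eqref{eq:spread} and $t-a\ge N-1$. This is \eqref{eq:low}.
\end{proof}

We now cancel most of the excess terms against disjoint sets of savings.

\begin{theorem}\label{thm:conv}
Let $N\ge3$ and $K\ge N^2$. Every achievable pair $(M,R)$ of the $(N,K)$ cache network satisfies
\[
KM-1\le\left[\frac{K(K+1)}{2N}+\Big(\frac{K}{N(N-1)}+3\Big)^2\right](R+NM-N).
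\]
\end{theorem}
\begin{proof}
Let $x=\frac K{N(N-1)}$ and $h=\big\lceil\frac K{N^2}+\frac12\big\rceil$. Note that $Nh>q$. Call $a\in[q]$ \emph{large} if $a\ge\frac{Nh}{N-1}+2$. For large $a$ put
\[
T_a=\{N(a-h)-N+1,\dots,N(a-h)\}.
\]
These sets are disjoint. The smallest element of $T_a$ is at least $a+N-1$, because $a$ is large. The largest is less than $(N-1)a\le K-q$, because $Nh>a$. So \eqref{eq:low} holds throughout $T_a$, and $T_a\subseteq\{N,\dots,K-q-1\}$. We split $\sum_{t=1}^K(E_t-tu)$ into three parts.

First let $a$ be large. We have
\[
\sum_{t\in T_a}(Na-t)=N^2h+\frac{N(N-1)}2\ge K+N(N-3).
\]
By \eqref{eq:top} and \eqref{eq:low}, the indices in $T_a\cup\{K-a+1\}$ together contribute at most $0$.

Next consider the $a\in[q]$ that are not large. Since $h<\frac K{N^2}+\frac32$, their number is less than $x+\frac{3N}{2(N-1)}+2<x+5$. By \eqref{eq:top} and $v_a\le\Gamma/N$, the index $K-a+1$ contributes at most $(x+1)\Gamma$. The total is at most $(x+1)(x+5)\Gamma\le(x+3)^2\Gamma$.

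The remaining indices form a subset of $[K-q]$ that contains $1,\dots,N-1$ and $K-q$. As $K-q\ge N^2-N$, the sum of $t-N$ over this subset is at least
\[
-\frac{N(N-1)}2+(N^2-2N)=\frac{N(N-3)}2\ge0 .
\]
By Lemma~\ref{lem:bal}, these indices contribute at most $0$.

Hence $\sum_tE_t\le\frac{K(K+1)}2u+(x+3)^2\Gamma$, and \eqref{eq:chain} completes the proof.
\end{proof}

\section{New caching schemes}\label{sec:ach}

In this section $2\le N\le K$. A scheme is \emph{linear} if each file is a vector of $F$ symbols from a finite field $\FF$, and the caches and broadcasts are linear maps of the files with $MF$ and $RF$ output symbols respectively.

\subsection{Caching schemes and storage codes}

A \emph{storage code} of node size $\alpha$ is a subspace $\cC\subseteq(\FF^\alpha)^K$. In a codeword $Y=(Y_1,\dots,Y_K)$, node $j$ holds $Y_j$. A \emph{symbol from node $j$} is the value of a linear functional of $Y_j$.

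\begin{definition}\label{def:cost}
A storage code has \emph{repair cost} $\Delta$, an integer, if for every $\bd\in\bD$ there are nonnegative integers with $\mu+\delta_1+\dots+\delta_N\le\Delta$ and the following property. For every $n$ and every $k\in G_n$, the content $Y_k$ is, on $\cC$, a linear function of
\begin{itemize}
\item the contents $Y_i$ for $i\in G_n\setminus\{k\}$,
\item at most $\delta_{d_j}$ symbols from each node $j\notin G_n$, and
\item at most $\mu+\delta_n$ symbols from node $k$ itself.
\end{itemize}
The choice of symbols may depend on $\bd$ and $k$.
\end{definition}

Relabelling the nodes or extending the field preserves the node size, the dimension and the repair cost. Under direct sums these three quantities add.

Definition~\ref{def:cost} treats one node at a time, whereas a broadcast must serve a whole group at once. The next lemma bridges this difference. We write $P_j$ for the projection to node $j$, and $\cC^\perp$ for the dual code.

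\begin{lemma}\label{lem:dual}
Let a storage code have repair cost $\Delta_0$. Let $\cC$ be the direct sum of its $K!$ relabellings over a sufficiently large extension field, and let $\alpha$ be the node size of $\cC$. For every $\bd\in\bD$ there are nonnegative integers with $\mu+\sum_n\delta_n\le K!\,\Delta_0$, and linear maps $\phi_n:\FF^\alpha\to\cC^\perp$ for $n\in[N]$, such that
\begin{align}
\rank P_j\phi_n&\le\delta_{d_j}&&\text{for all }j\notin G_n,\label{eq:r1}\\
\rank P_k\phi_n&\ge\alpha-\mu-\delta_n&&\text{for all }k\in G_n.\label{eq:r2}
\end{align}
\end{lemma}
\begin{proof}
The code $\cC$ has repair cost $K!\,\Delta_0$. Take $\mu,\delta_1,\dots,\delta_N$ from Definition~\ref{def:cost}, and fix $n$ and one node $k\in G_n$. For $j=k$ and for $j\notin G_n$, let $J_j\subseteq\FF^\alpha$ be the span of the functionals used at node $j$ in the repair of $k$. For the other nodes let $J_j=\FF^\alpha$. For each $v\in\FF^\alpha$ there are $a_j\in J_j$, which can be chosen linear in $v$, such that
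\[
\langle v,Y_k\rangle=\sum_{j=1}^K\langle a_j,Y_j\rangle\qquad\text{for all }Y\in\cC .
\]
Let $\phi(v)$ have entry $v-a_k$ at node $k$ and $-a_j$ at every other node $j$. Then $\phi(v)\in\cC^\perp$. The map $\phi$ satisfies \eqref{eq:r1}, and it satisfies \eqref{eq:r2} at the one node $k$.

A permutation $\tau$ of the nodes permutes the $K!$ summands of $\cC^\perp$. It therefore induces a linear automorphism $\hat\tau$ of $\cC^\perp$ with $P_{\tau(j)}\hat\tau=\Pi_\tau P_j$ for all $j$, where $\Pi_\tau$ is a permutation matrix. For $i\in G_n$, let $\tau_i$ exchange $k$ and $i$, with $\tau_k$ the identity. For scalars $\lambda_i$ put
\[
\phi_n=\sum_{i\in G_n}\lambda_i\hat\tau_i\phi .
\]
A node $j\notin G_n$ is fixed by every $\tau_i$. Hence $P_j\phi_n=\big(\sum_i\lambda_i\Pi_{\tau_i}\big)P_j\phi$, and \eqref{eq:r1} holds for any scalars. Now let $i\in G_n$. When $\lambda_i=1$ and the other scalars vanish, $P_i\phi_n=\Pi_{\tau_i}P_k\phi$. So some minor of $P_i\phi_n$ of order $\rank P_k\phi$ is a nonzero polynomial in the scalars. Over a large enough field these polynomials, one for each $i$, can be made nonzero together. This gives \eqref{eq:r2}.
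\end{proof}

\begin{theorem}\label{thm:equiv}
Let $2\le N\le K$, and consider the demands in $\bD$.
\begin{enumerate}
\item If a storage code has node size $\alpha$, dimension $B$ and repair cost $\Delta$, then a linear scheme achieves
\[
M=\frac{N\alpha}{KN\alpha-B},\qquad R=N-NM+\frac{\Delta}{KN\alpha-B}.
\]
\item If a linear scheme with files of $F$ symbols achieves $(M,R)$, then some storage code has dimension at least $NF(KM-1)$ and repair cost $NF(R+NM-N)$.
\end{enumerate}
Consequently, for any number $c\ge0$, the inequality $KM-1\le c\,\Gamma$ holds for all linear schemes if and only if $B\le c\,\Delta$ holds for all storage codes.
\end{theorem}
\begin{proof}
\emph{Part 1.} Passing to the code $\cC$ of Lemma~\ref{lem:dual} multiplies $\alpha$, $B$ and $\Delta$ by $K!$ and leaves the stated pair $(M,R)$ unchanged. So we work with that code, and we take $|\FF|>K$.

\emph{Placement.} Let $U=(\FF^\alpha)^N$, and let $\pi_n:U\to\FF^\alpha$ select the $n$th component. The server identifies file $n$ with a vector $w_n=(w_{n,1},\dots,w_{n,K})$ of the space
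\[
\cW_n=\{w_n\in U^K:(\pi_nw_{n,1},\dots,\pi_nw_{n,K})\in\cC^\perp\},
\]
which has dimension $F=KN\alpha-B$. User $k$ stores the $N\alpha$ symbols
\[
Z_k=w_{1,k}+\dots+w_{N,k}.
\]

\emph{Alignment.} Fix $\bd\in\bD$ and the maps $\phi_n$ of Lemma~\ref{lem:dual}. For each $n$ and each user $k\in G_n$, choose linear maps $\theta_k:\FF^{\delta_n}\to U$ and $\eta_k:\FF^\mu\to U$ such that
\begin{align}
\im\pi_m\theta_k\supseteq\im P_k\phi_m\quad\text{and}\quad\pi_m\eta_k&=0\qquad\text{for all }m\ne n,\label{eq:al1}\\
\im P_k\phi_n+\im\pi_n\theta_k+\im\pi_n\eta_k&=\FF^\alpha.\label{eq:al2}
\end{align}
The $N$ components of each map can be chosen separately, so \eqref{eq:r1} and \eqref{eq:r2} make this possible. Let $I_k=\im\theta_k$, a space of dimension at most $\delta_n$. Define
\[
V_n=\{(w_n,s_n)\in\cW_n\times\FF^\mu:\ w_{n,j}-\eta_j(s_n)\in I_j\text{ for all }j\notin G_n\}.
\]
For $k\in G_n$ define $\Psi_k:V_n\to U/I_k$ by $\Psi_k(w_n,s_n)=w_{n,k}-\eta_k(s_n)+I_k$.

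We claim that $\Psi_k$ is onto. The space $V_n$ contains the following three kinds of elements.
\begin{itemize}
\item Take $s_n=0$, any $w_{n,k}\in\ker\pi_n$, and $w_{n,j}=0$ for $j\ne k$.
\item Take $s_n=0$, any $v\in\FF^\alpha$, and vectors $w_{n,j}$ with $\pi_nw_{n,j}=P_j\phi_n(v)$ for all $j$. For $j\notin G_n$, \eqref{eq:al1} lets us choose $w_{n,j}$ in $I_j$.
\item Take any $s_n$, with $w_{n,j}=\eta_j(s_n)$ for $j\notin G_n$ and $w_{n,j}=0$ for $j\in G_n$. By \eqref{eq:al1}, all $\pi_nw_{n,j}$ vanish, so $w_n\in\cW_n$.
\end{itemize}
Consider the subspace of $U$ spanned by $I_k$ and all values of $w_{n,k}-\eta_k(s_n)$. By the first kind, it contains $\ker\pi_n$. By the other two kinds and \eqref{eq:al2}, its image under $\pi_n$ is $\FF^\alpha$. So it equals $U$, which proves the claim.

Thus $\ker\Psi_k$ has codimension at least $N\alpha-\delta_n$ in $V_n$ for each $k\in G_n$. As $|\FF|>K$, the space $V_n$ is not a union of $K$ proper subspaces. Choosing basis vectors one at a time, we find a subspace $V_n'\subseteq V_n$ of dimension at least $N\alpha-\delta_n$ on which every $\Psi_k$, $k\in G_n$, is injective.

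\emph{Delivery.} Let
\[
Q'=\Big\{(w_n,s_n)_{n\in[N]}\in V'_1\times\dots\times V'_N:\ \sum_ns_n=0\Big\}.
\]
Then $\dim Q'\ge N^2\alpha-\Delta$. For an element of $Q'$ and a user $k\in G_n$, we have
\[
Z_k\equiv w_{n,k}+\sum_{m\ne n}\eta_k(s_m)=w_{n,k}-\eta_k(s_n)\pmod{I_k}.
\]
Hence $Z_k=0$ implies $(w_n,s_n)=0$. No group is empty, so if all the $w_n$ vanish then all the $s_n$ vanish too. Therefore the projection $Q$ of $Q'$ to $\cW_1\times\dots\times\cW_N$ has the same dimension as $Q'$.

The server broadcasts the coset of $(w_1,\dots,w_N)$ modulo $Q$. This takes at most $NF-N^2\alpha+\Delta=RF$ symbols. Two libraries with the same broadcast and the same $Z_k$ differ by an element of $Q$ with $Z_k=0$, so they agree in file $d_k$. Thus every user can decode.

\emph{Part 2.} Write $p=MF$ and $Z_k=\sum_nA_{k,n}W_n\in\FF^p$. Let
\[
\cC_n=\Big\{Y\in(\FF^p)^K:\ \sum_k\langle Y_k,A_{k,n}w\rangle=0\text{ for all }w\in\FF^F\Big\}.
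\]
Then $\cC=\cC_1\oplus\dots\oplus\cC_N$ has dimension at least $N(Kp-F)$.

For $\bd\in\bD$, let $Q$ be the kernel of $X_{\bd}$, and let $Q_n$ be its projection to file $n$. Put
\[
\delta_n(\bd)=p-\dim Q_n,\qquad\mu(\bd)=\sum_n\dim Q_n-\dim Q .
\]
These are the weights \eqref{eq:weights} measured in symbols. So they are nonnegative, and their sum is at most $F\Gamma$. Let $Q_n^0$ be the set of values of file $n$ over those elements of $Q$ in which all other files vanish. Then
\[
\dim Q_n^0\ge\dim Q-\sum_{m\ne n}\dim Q_m=p-\delta_n(\bd)-\mu(\bd).
\]
For $k\in G_n$, decodability makes $A_{k,n}$ injective on $Q_n^0$. For $j\in G_m$ with $m\ne n$, decodability gives a linear map from $Z_j(Q)\subseteq\FF^p$ onto $Q_m$. Its kernel has dimension at most $\delta_m(\bd)$ and contains $A_{j,n}Q_n^0$.

So in $\cC_n$ a node $k\in G_n$ can be repaired as follows. Each node $j\notin G_n$ supplies the inner products of $Y_j$ with a basis of $A_{j,n}Q_n^0$. With the contents of the rest of $G_n$, the equations of $\cC_n$ give $\langle Y_k,A_{k,n}w\rangle$ for all $w\in Q_n^0$. At most $\mu(\bd)+\delta_n(\bd)$ further symbols from node $k$ then determine $Y_k$.

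Finally, let $\bd+i$ be the demand obtained by adding $i$ to every file index, modulo $N$. For $k\in G_n$ and each $i\in[N]$, repair the summand $\cC_{n+i}$ with the demand $\bd+i$. This meets Definition~\ref{def:cost} for $\cC$ with $\mu=\sum_i\mu(\bd+i)$ and $\delta_m=\sum_i\delta_{m+i}(\bd+i)$, whose total is at most $NF\Gamma$.

The last statement follows from the two parts, since the scheme of Part 1 has $KM-1=B/F$ and $\Gamma=\Delta/F$.
\end{proof}

\begin{remark}\label{rem:simple}
The zero code gives the point $(\frac1K,N-\frac NK)$ of \cite{cfl}. Memory sharing with this point keeps the ratio $(KM-1)/\Gamma$ fixed. So the best slope of linear schemes to the right of $M=\frac1K$ is $-N+K/\rho$, where $\rho$ is the supremum of $B/\Delta$. The code $\FF^K$, with $\mu=1$ and $\delta_n=0$, gives the point of \cite{gv} at $M=\frac N{K(N-1)}$. The code of all symmetric $K\times K$ matrices, with $\mu=0$ and $\delta_n=1$, gives $B/\Delta=\frac{K(K+1)}{2N}$.
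\end{remark}

\subsection{Storage codes for many users}

We build on two kinds of codes. Each is a space of symmetric $K\times K$ matrices $Y$, and node $j$ holds the row $Y_j$. Fix distinct $\omega_1,\dots,\omega_K\in\FF$, and let $b_i=(\omega_1^{i-1},\dots,\omega_K^{i-1})$. Any $t$ coordinates of $b_1,\dots,b_t$ form an invertible Vandermonde matrix.

The first code has local parities. Partition $[K]$ into $\lceil K/(N+1)\rceil$ blocks of size at most $N+1$. For $\ell\le K$ let
\[
\cA_\ell=\Big\{Y\text{ symmetric}:\ \sum_{j\in P}\langle Y_j,b_i\rangle=0\text{ for every block }P\text{ and every }i\in[\ell]\Big\}.
\]

\begin{lemma}\label{lem:A}
The dimension of $\cA_\ell$ is at least $\frac{K(K+1)}2-\ell\big\lceil\frac K{N+1}\big\rceil$. For any node $k$ and any set $T$ of $t\le\ell$ nodes, $Y_k$ is a linear function of one symbol from each node outside $T$, together with $t$ symbols from each node $j\ne k$ in the block of $k$.
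\end{lemma}
\begin{proof}
The first claim follows by counting equations. For the second, each node $j\notin T$ supplies $Y_{jk}=Y_{kj}$. Each other node $j$ in the block of $k$ supplies $\langle Y_j,b_i\rangle$ for $i\in[t]$. The equations of the block then give $\langle Y_k,b_i\rangle$ for $i\in[t]$. These form a Vandermonde system for the $t$ missing entries $Y_{kj}$, $j\in T$.
\end{proof}

The second code is the minimum bandwidth product-matrix code of \cite{rsk}, written in another basis and with a node counted among its own helpers. For $g\le K$, let $O_g$ be the space of vectors orthogonal to $b_1,\dots,b_g$, and let
\[
\cB_g=\{Y\text{ symmetric}:\ v^{\mathsf T}Yv'=0\text{ for all }v,v'\in O_g\}.
\]

\begin{lemma}\label{lem:B}
The dimension of $\cB_g$ is $\sum_{a=1}^g(K-a+1)$. The row $Y_k$ is determined by one symbol from every node. It is also determined by any $g$ rows.
\end{lemma}
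\begin{proof}
Every symmetric bilinear form on $O_g$ extends to $\FF^K$, and $\dim O_g=K-g$. So the dimension is $\binom{K+1}2-\binom{K-g+1}2$, as stated. The symbols $Y_{jk}$, $j\in[K]$, give $Y_k$. Finally, suppose that the rows in a set $S$ of size $g$ vanish, and let $\FF^S$ be the space of vectors supported on $S$. The Vandermonde property gives $\FF^K=\FF^S\oplus O_g$. The form $Y$ vanishes when either argument lies in $\FF^S$, and also when both lie in $O_g$. Hence $Y=0$.
\end{proof}

In the combined code, $\cA_\ell$ lowers the load on the smallest group. The budget that this frees pays for the repair of the codes $\cB_g$, which is needed only when some group is small.

\begin{lemma}\label{lem:code}
Let $1\le\ell\le r$ be integers, and let $K>rN^2$. There are an integer $L\ge1$ and a storage code with repair cost $\Delta=LN$, node size $\alpha\le LK(N+1)/N$ and dimension $B$ such that
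\[
\frac B\Delta\ge\frac{K(K+1)}{2N}+\frac K{N^2}\,\psi(\ell,r),\qquad
\psi(\ell,r)=\sum_{a=\ell+1}^r\frac\ell a+\frac{\ell(\ell-1)}{2r}-\ell .
\]
\end{lemma}
\begin{proof}
Define
\[
\beta(a)=\frac{\min\{a,\ell\}}N\Big(\frac1a-\frac1r\Big)\quad\text{for }1\le a\le r,\qquad\beta(a)=0\quad\text{for }a>r .
\]
This function is nonincreasing, with $\beta(1)\le\frac1N$ and $\beta(r)=0$. Let $L=N(K!)^2$, which makes all the counts below integers. The code is the direct sum of
\begin{itemize}
\item $L/K!$ copies of each of the $K!$ relabellings of $\cA_\ell$, and
\item $L(\beta(g)-\beta(g+1))$ copies of $\cB_g$, for each $g\in[r-1]$.
\end{itemize}
Its node size is $LK(1+\beta(1))\le LK(N+1)/N$.

\emph{Repair cost.} Fix a demand, and let $G$ be a smallest group, of size $a$. We take $\mu=0$. Consider the repair of a node $k$ whose group has size $s\ge a$. By Lemma~\ref{lem:B}, a copy of $\cB_g$ needs no symbols if $g\le s-1$, and one symbol per node otherwise. So all these copies together need at most $L\beta(s)\le L\beta(a)$ symbols from each node.

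If $a\ge r$, then $\beta(a)=0$. We apply Lemma~\ref{lem:A} with $T$ empty and take $\delta_n=L$ for all $n$.

If $a<r$, put $t=\min\{a,\ell\}$. Among the copies of each relabelling of $\cA_\ell$, use every $t$-subset of $G$ equally often as the set $T$ of Lemma~\ref{lem:A}. A node of $G$ then lies in $T$ in a fraction $t/a$ of the copies. A node $j\ne k$ shares a block with $k$ in a fraction at most $\frac N{K-1}\le\frac1{rN}$ of the relabellings. Since $\frac t{rN}+\beta(a)=\frac t{aN}$, each node of a group $G_n$, including $k$ itself, supplies at most
\[
\delta_n=\begin{cases}L\big(1+\frac t{aN}-\frac ta\big)&\text{if }G_n=G,\\ L\big(1+\frac t{aN}\big)&\text{otherwise}\end{cases}
\]
symbols. These numbers do not depend on $k$, and their sum is $LN$.

\emph{Dimension.} Write $\psi=\psi(\ell,r)$. Direct summation gives
\begin{equation}\label{eq:sums}
N\sum_{a=1}^r\beta(a)=\psi+\ell,\qquad N\sum_{a=1}^r(a-1)\beta(a)\le\ell\sum_{a=1}^r\Big(1-\frac ar\Big)=\frac{\ell(r-1)}2 .
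\end{equation}
Therefore
\begin{align*}
N\Big(\frac BL-\frac{K(K+1)}2\Big)&\overset{(a)}{\ge}N\sum_{a=1}^r(K-a+1)\beta(a)-N\ell\Big\lceil\frac K{N+1}\Big\rceil\\
&\overset{(b)}{\ge}K(\psi+\ell)-\frac{\ell(r-1)}2-\frac{N\ell(K+N)}{N+1}\\
&=K\psi+\ell\Big(\frac{K-N^2}{N+1}-\frac{r-1}2\Big)\overset{(c)}{\ge}K\psi,
\end{align*}
where

\begin{tabular}{cl}
$(a)$& uses the dimensions in Lemmas~\ref{lem:A} and~\ref{lem:B},\\
$(b)$& uses \eqref{eq:sums} and $\lceil K/(N+1)\rceil\le(K+N)/(N+1)$,\\
$(c)$& uses $K-N^2>(r-1)N^2$.
\end{tabular}

\noindent Dividing by $N^2$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:ach}
Let $N\ge2$, $K>4N^2$ and $y=K/N^2$. For $\frac1K\le M\le\frac{2N+2}{K(2N+1)}$, memory sharing between linear schemes gives
\[
R^*(M)\le N-NM+\frac{KM-1}{c_0},\qquad c_0=\frac{K(K+1)}{2N}+\max\Big\{\frac y{12},\ 0.14y^2-1.2y\Big\}.
\]
\end{theorem}
\begin{proof}
We first find a code with $B/\Delta\ge c_0$. If the maximum equals $y/12$, apply Lemma~\ref{lem:code} with $\ell=1$ and $r=4$, for which $\psi=\frac1{12}$. Otherwise $y>9$. Take $\ell=\big\lfloor\frac{K-1}{5N^2}\big\rfloor$ and $r=5\ell$. Then $K>rN^2$ and $\ell\ge\max\{1,\frac y5-1\}$. The trapezoid rule for the convex function $1/z$ on $[\ell,5\ell]$ gives $\sum_{a=\ell+1}^{5\ell}\frac1a\ge\ln5-\frac2{5\ell}$. Hence
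\[
\psi(\ell,5\ell)\ge(\ln5-0.9)\ell-0.5\ge0.7\ell-0.5\ge0.14y-1.2 .
\]

In both cases $B\ge LK^2/2$ and $KN\alpha\le LK^2(N+1)$. By Theorem~\ref{thm:equiv}, a linear scheme achieves a point $(M_1,R_1)$ with
\[
KM_1-1=\frac B{KN\alpha-B}\ge\frac1{2N+1},\qquad R_1\le N-NM_1+\frac{KM_1-1}{c_0}.
\]
Memory sharing with the point $(\frac1K,N-\frac NK)$ covers the stated interval.
\end{proof}

\section{Comparison with previous bounds}

For $K\ge2N$, the comparison in \cite{krj} finds that the bounds of \cite{gr,stc,yma2} still agree with the cut set bound at $M=\frac N{K(N-1)}$, which lies to the right of our interval. The lower bound to compare with is therefore Theorem~2 of \cite{krj}. TABLE~\ref{tab:num} sets it and the schemes of \cite{gv,tc} beside the new results for three networks.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
&\multicolumn{3}{c|}{Schemes: $c$ is at least}&\multicolumn{2}{c|}{Lower bounds on the rate: $c$ is at most}\\
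\hline
$(N,K)$&\cite{gv}&\cite{tc}&Theorem~\ref{thm:ach}&Theorem~\ref{thm:conv}&\cite{krj}\\
\hline
$(3,300)$&$300$&$7575$&$15165$&$17859$&$44550$\\
\hline
$(5,1000)$&$1000$&$25175$&$100276$&$102909$&$496500$\\
\hline
$(10,1000)$&$1000$&$5650$&$50052$&$50250$&$491500$\\
\hline
\end{tabular}
\caption{Bounds on $c(M)$ for $\frac1K<M\le\frac{2N+2}{K(2N+1)}$}
\label{tab:num}
\end{table}

The two new bounds have the same first term, and their second terms have the same order. This gives our main result.

\begin{theorem}\label{thm:main}
Let $N\ge3$, $K>4N^2$ and $y=K/N^2$. For $\frac1K<M\le\frac{2N+2}{K(2N+1)}$, the rate memory tradeoff of the $(N,K)$ cache network is
\[
R^*(M)=N-NM+\frac{KM-1}{\frac{K(K+1)}{2N}+\xi},
\]
where $\xi=\xi(N,K,M)$ satisfies
\begin{equation}\label{eq:xi}
\max\Big\{\frac y{12},\ 0.14y^2-1.2y\Big\}\le\xi\le\Big(\frac{Ny}{N-1}+3\Big)^2 .
\end{equation}
In particular, $\frac1{120}\,\frac{K^2}{N^4}\le\xi\le\frac{81}{16}\,\frac{K^2}{N^4}$.
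\end{theorem}
\begin{proof}
Theorems~\ref{thm:conv} and~\ref{thm:ach} give \eqref{eq:xi}. For $y\le10$ we have $\frac y{12}\ge\frac{y^2}{120}$, and for $y\ge10$ we have $0.14y^2-1.2y\ge\frac{y^2}{50}$. Since $N\ge3$ and $y>4$, we also have $\frac{Ny}{N-1}+3\le\frac94y$.
\end{proof}

\begin{remark}
Under these conditions $\xi$ is less than $11/N^3$ times the first term, so the gap $R^*(M)-(N-NM)$ is known within a factor $1+11/N^3$. The theorem also shows how far Theorem~2 of \cite{krj} can be improved on this interval. Its bound on the gap cannot be multiplied by $N$. As $K\to\infty$, Theorem~\ref{thm:conv} multiplies it by a factor that tends to $N/\big(1+\frac2{N(N-1)^2}\big)$.
\end{remark}

\section{Conclusions}

We studied the $(N,K)$ cache network just to the right of $M=\frac1K$. For linear schemes, the slope there is determined exactly by a repair problem for storage codes. For unrestricted schemes with $N\ge3$ and $K>4N^2$, we showed that the quantity $c$ in \eqref{eq:c} is $\frac{K(K+1)}{2N}+\Theta(K^2/N^4)$ for $\frac1K<M\le\frac{2N+2}{K(2N+1)}$. In both the lower bound and the scheme, the second term comes from demands in which some file is requested by only $O(K/N^2)$ users.

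We have not found the exact tradeoff. When $N$ and $K/N^2$ are both large, our bounds place the coefficient of $K^2/N^4$ asymptotically between $0.14$ and $1$, and we do not know whether linear schemes attain its true value. Theorem~\ref{thm:conv} does not cover $N=2$ or $K<N^2$. Our schemes also use very large files and fields, which we have not tried to reduce.

\end{document}
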